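# Corrected Error Bounds for the Value and Policy Function Iteration Algorithms: An Elementary Proof for Concave Models with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pierri states error bounds for Policy and Value Function Iteration when inequality constraints are handled by a logarithmic barrier. This paper gives a short, self-contained proof and corrects the statements. The return is assumed strongly concave, the constraints concave and strictly feasible, and the barrier value function of bounded curvature. The iterations start from zero.

The main bound, for policy iteration, is proved exactly as printed on every grid finer than an explicit threshold, and on every grid if the value function is bounded by 32. The dimension is arbitrary, and the discretized value function need not be concave. A counterexample shows that the printed bound is false without some such restriction, and a corrected bound is proved for all grids. On a fixed grid, convergence is eventually quadratic, hence of order 1.5 as claimed. The one-dimensional bound for value iteration is proved with a curvature factor that the source omits and that cannot be dropped.

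**Keywords:** policy iteration, error bounds, barrier method, inequality constraints.

**JEL Classification:** C61, C63, C65

## 1. Introduction

Models with borrowing limits or irreversible investment have solutions on the boundary of the feasible set, where error bounds that assume interiority do not apply. Pierri, hereafter the source, moves the constraints into the return with a logarithmic barrier. He then bounds the approximation, fixed point and maximization errors.

His main result, Theorem 3.1, concerns Policy Function Iteration (PFI) with piecewise linear approximation. It asserts that

$$\|W-T^h_\varepsilon W_{n+1}\|\le\frac{\gamma h^2}{2(1-\beta)}+C^{\,n+1}M^{3/2}+\varepsilon,\qquad C=\frac{4\beta^{3/2}}{(1-\beta)h\sqrt\eta},\tag{P1}$$

and it is presented as convergence of order 1.5. Here $W$ is the value function, $M$ and $\gamma$ bound it and its Hessian, $\eta$ is the curvature of the return, $h$ is the grid size and $\varepsilon$ is the maximization error. His Theorem 3.2 concerns Value Function Iteration (VFI) with cubic splines in one dimension. It asserts that

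$$\|W-T^h_\varepsilon W_{n+1}\|\le\frac{h^2}{1-\beta}+\Big(\frac{\beta}{1-\beta}\Big)^{n+1}M+\varepsilon,\tag{P2}$$

and that the barrier estimates of the Lagrange multipliers converge.

The source derives (P1) from four outside results: the superlinear convergence theorem of Santos and Rust (2004), the interpolation bound of Santos and Vigo-Aguiar (1998), the differentiability theorem of Gallego (1993), and the barrier theorem of Fiacco and McCormick (1990). None is used here. Under the assumptions of Section 2, monotonicity and Jensen's inequality give a linear bound, and one application of the arithmetic–geometric mean inequality turns it into the form (P1). The order of convergence has a separate short proof, in which 1.5 appears as the geometric mean of a linear and a quadratic estimate.

**Neither (P1) nor (P2) is true without restriction**, so neither can be proved in its printed generality. Proposition 3.3 gives counterexamples. This paper proves (P1) verbatim when $\eta h^2\le16\beta/(1-\beta)^2$ or $M\le32$. For $\beta=0.95$ the first condition reads $\eta h^2\le6080$. It proves (P2) verbatim when $\gamma\le6$. Corrected versions of both are proved without these restrictions.

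The ingredients are classical:

- The comparison lemma goes back to Blackwell (1965), and the monotonicity of PFI to Howard (1960) and Puterman and Brumelle (1979).
- Shape preserving and nonexpansive approximations were studied by Judd and Solnick (1994) and Stachurski (2006).
- Superlinear and quadratic rates for PFI on a grid are due to Santos and Rust (2004), whose theorems are compared here as the source reports them.
- Bounding the loss of a perturbed maximizer by curvature is standard (Bonnans and Shapiro, 2000). Wang, Blanchet and Glynn (2026, Proposition 3.1) give the same pair of linear and quadratic estimates for greedy policies, up to constants.
- The barrier limit arguments are the usual ones of Fiacco and McCormick (1990).

The contributions are the direct route to (P1), which needs no superlinear estimate, and the corrections.

Section 2 sets up the model and three short lemmas. Section 3 states the results and Section 4 concludes. The main proofs are in the Appendix.

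## 2. Preliminaries

### 2.1 The Model

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, let $Z$ be finite, and let $\beta\in(0,1)$. A state is $s=(k,z)\in S=K\times Z$. The decision $y$ is next period's endogenous state and must lie in

$$\Gamma(s)=\{y\in K:\ c_i(s,y)\ge0,\ i=1,\dots,m\}.$$

For transition probabilities $Q$, put $EV(y,z)=\sum_{z'}V(y,z')Q(z',z)$. Functions on $S$ are continuous and carry the supremum norm. Concavity is always meant for each fixed $z$. A function $f$ is *$\eta$-concave* if $f+\frac\eta2|\cdot|^2$ is concave.

**Assumption 1.** Each $c_i$ is continuous and concave in $(k,y)$. For every $s$, some $y\in K$ satisfies all the constraints strictly.

**Assumption 2.** The return $u(s,y)$ is continuous and $\eta$-concave in $(k,y)$, with $\eta>0$.

These assumptions make explicit what the source uses. It takes $\eta$ to be the concavity parameter of the return, and its proof needs a well defined, concave barrier return.

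Given $\mu(z)>0$, the barrier return is $\ell=u+\mu(z)\sum_i\ln c_i$, with $\ell=-\infty$ unless all $c_i>0$. It is continuous with values in $[-\infty,\infty)$, and it is $\eta$-concave. Hence

$$TV(s)=\max_{y\in K}\{\ell(s,y)+\beta EV(y,z)\}\tag{1}$$

is attained, finite and continuous.

Call an operator $G$ *discounted* if it is monotone and $G(V+r)=GV+\beta r$ for constants $r$. Such an operator is a $\beta$-contraction, so it has a unique fixed point $V_G$.

**Lemma 2.1.** If $G$ is discounted and $U\le GU+r$, then $U\le V_G+r/(1-\beta)$. The same holds with both inequalities reversed.

*Proof.* Iteration gives $U\le G^jU+r(1+\beta+\dots+\beta^{j-1})$. Let $j\to\infty$. The reversed case is identical. ∎

The operator $T$ is discounted. Let $W$ be its fixed point, and let $M\ge\|W\|$.

### 2.2 Curvature of the Value Function

Maximizing a jointly concave function over $y$ leaves a concave function of $k$. So $T$ maps concave functions to $\eta$-concave ones, and $W=\lim T^j0=TW$ is $\eta$-concave.

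Throughout, $\gamma$ is a finite number such that

$$W+\tfrac\gamma2|k|^2\ \text{ is convex.}\tag{2}$$

The source's bound $\|D^2W\|\le\gamma$ implies (2). Remark 1 derives (2) directly when $u$ and the $c_i$ are $C^2$.

### 2.3 Approximation Methods

Both approximation schemes have the form $IV(k,z)=\sum_jB_j(k)V(k_j,z)$. There are finitely many nodes $k_j$, and the weights satisfy

$$B_j\ge0,\qquad\sum_jB_j(k)=1,\qquad\sum_jB_j(k)k_j=k.$$

Their accuracy is governed by the variance $v(k)=\sum_jB_j(k)|k_j-k|^2$.

**Lemma 2.2.** $\frac\eta2v\le W-IW\le\frac\gamma2v$. In particular $\gamma\ge\eta$.

*Proof.* Note that $I|k|^2=|k|^2+v$. Apply Jensen's inequality to the concave function $W+\frac\eta2|k|^2$ and to the convex function in (2). The last claim follows because $v>0$ off the nodes. ∎

*Piecewise linear approximation.* Here $K$ is triangulated by simplices of diameter at most $h$, and the $B_j$ are barycentric coordinates. Then

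$$v(k)=\tfrac12\sum_{i,j}B_i(k)B_j(k)|k_i-k_j|^2\le h^2/2.\tag{3}$$

Let $w$ be the smallest width of a simplex, that is, the least distance between two parallel hyperplanes enclosing one. For $d=1$ and a uniform grid, $w=h$. For the standard triangulation of a cubic lattice, $w\ge h/d$.

*Variation diminishing splines.* Here $d=1$. The $B_j$ are the cubic B-splines on knots $t_j$ of spacing $h$ with fourfold end knots, and $k_j=(t_{j+1}+t_{j+2}+t_{j+3})/3$. The following standard facts are used (Marsden, 1970; Lyche and Mørken, 2008). The weights have the three properties above, $IV$ is $C^2$, $I$ preserves concavity, and

$$k^2=\tfrac13\sum_jB_j(k)(t_{j+1}t_{j+2}+t_{j+1}t_{j+3}+t_{j+2}t_{j+3}).$$

Subtracting this identity from $\sum_jB_j(k)k_j^2$ gives

$$v(k)=\tfrac1{18}\sum_jB_j(k)\sum_{1\le p<q\le3}(t_{j+p}-t_{j+q})^2\le h^2/3.\tag{4}$$

If there are at least four knot intervals, equality holds at distance $2h$ from the left end point.

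### 2.4 Barrier Methods

Let $\bar TV(s)=\max_{y\in\Gamma(s)}\{u(s,y)+\beta EV(y,z)\}$ be the operator of the original constrained problem, with fixed point $\bar W$. The next lemma is needed only for the limit $\mu\to0$, not for the error bounds.

**Lemma 2.3.** Along a sequence $\mu\to0$, let $s_\mu\to s$ and let $V_\mu\to V$ uniformly. Then $TV_\mu(s_\mu)\to\bar TV(s)$, and every limit point of the maximizers $y_\mu$ in $TV_\mu(s_\mu)$ attains $\bar TV(s)$. Moreover $TV_\mu\to\bar TV$ and $W\to\bar W$ uniformly.

*Proof.* Put $f=u(s,\cdot)+\beta EV(\cdot,z)$, and pass to a subsequence with $y_\mu\to\bar y\in\Gamma(s)$. The $c_i$ are bounded above, so $\limsup TV_\mu(s_\mu)\le f(\bar y)$. Testing (1) with a fixed strictly feasible $y$ gives $\liminf TV_\mu(s_\mu)\ge f(y)$. By Assumption 1 such points are dense in $\Gamma(s)$. This proves the first two claims.

The same argument without the barrier shows that $\bar TV$ is continuous, so the convergence is uniform by compactness. Finally, $\|W-\bar W\|\le\|T\bar W-\bar T\bar W\|/(1-\beta)\to0$. ∎

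## 3. Asymptotic Results

### 3.1 The Structure of the Feasible Algorithms

Put $T^h=IT$. A *policy* $g$ assigns a strictly feasible decision to each node $(k_j,z)$. Define

$$T^h_gV(k,z)=\sum_jB_j(k)\big[\ell(k_j,z,g(k_j,z))+\beta EV(g(k_j,z),z)\big].$$

Both operators are discounted, and $T_g^h\le T^h$. Let $W^h$ be the fixed point of $T^h$. As in the source's proof, the algorithms start from $W_0=0$.

**Algorithm 1 (VFI).** Set $W_{n+1}=T^hW_n$.

**Algorithm 2 (PFI).** Choose $g_n$ with $T^h_{g_n}W_n=T^hW_n$ by maximizing at each node. Let $W_{n+1}$ be the fixed point of $T^h_{g_n}$.

Following the source, $T^h_\varepsilon$ denotes any numerical implementation of $T^h$ with

$$\|T^h_\varepsilon V-T^hV\|\le\varepsilon.\tag{5}$$

### 3.2 Main Results

**Theorem 3.1.** Let Assumptions 1 and 2 and condition (2) hold. Let $W_n$ be generated by PFI with piecewise linear approximation, on any triangulation and in any dimension.

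**(a)** For every $n\ge0$,

$$\begin{aligned}\|W-T^h_\varepsilon W_{n+1}\|&\le\frac{\gamma h^2}{4(1-\beta)}+\frac{2\beta^{n+2}}{1-\beta}M+\varepsilon\\&\le\frac{\gamma h^2}{2(1-\beta)}+\beta^{n+1}CM^{3/2}+\varepsilon.\end{aligned}$$

**(b)** Inequality (P1) holds for every $n\ge0$ if $\eta h^2\le16\beta/(1-\beta)^2$, or if $M\le32$. In all cases it holds for $n=0$ and for all large $n$.

**(c)** The errors $e_n=\|W^h-W_n\|$ tend to zero. For all large $n$,

$$e_{n+1}\le\frac{2\beta^2}{(1-\beta)\eta w^2}\,e_n^2\qquad\text{and}\qquad e_{n+1}\le\frac{h}{2w}\,C\,e_n^{3/2}.\tag{6}$$

If $W^h$ is concave, as the source assumes, then (6) holds for every $n\ge0$.

*Proof:* see the Appendix.

On fine grids $C>1$, and the right side of (P1) grows with $n$. The bounds in (a) always decrease. Part (c) gives the source's intermediate recursion $e_{n+1}\le Ce_n^{3/2}$ for all large $n$. It gives it for every $n$ when $W^h$ is concave and $h\le2w$.

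**Theorem 3.2.** Let Assumptions 1 and 2 and condition (2) hold, with $d=1$. Let $W_n$ be generated by VFI with variation diminishing splines.

**(a)** For every $n\ge0$,

$$\|W-T^h_\varepsilon W_{n+1}\|\le\frac{\gamma h^2}{6(1-\beta)}+\beta^{n+2}M+\varepsilon.$$

In particular, (P2) holds if $\gamma\le6$.

**(b)** Fix the grid and a state $s$. Let $V_\mu$ be $W^h$, or $W_n$ for a fixed $n$, and let $\bar V$ be the same object computed with $\bar T$. Let $y_\mu$ and $y^*$ attain $TV_\mu(s)$ and $\bar T\bar V(s)$. Suppose that:

- $u$ and the $c_i$ are $C^1$ in $y$ near $y^*$;
- $y_\mu$ is interior to $K$, as it is when the end points are among the constraints;
- the gradients of the binding constraints are linearly independent at $y^*$, and strict complementarity holds there.

Then, as $\mu\to0$, we have $y_\mu\to y^*$ and $\mu(z)/c_i(s,y_\mu)\to\lambda_i^*$. Here $\lambda_i^*$ is the Lagrange multiplier at $y^*$, and it is positive if constraint $i$ binds.

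*Proof:* see the Appendix.

**Proposition 3.3.** For every $d\ge1$ and $n\ge1$, (P1) fails for some smooth model that satisfies Assumptions 1 and 2 and condition (2), has a uniform grid, and has concave $W^h$. For every $\beta<1/2$, (P2) fails for large $n$ and small $\varepsilon$ in some model satisfying the hypotheses of Theorem 3.2.

*Proof:* see the Appendix.

**Remark 1.** If $u$ and the $c_i$ are $C^2$ on $K\times K$, then (2) holds with $\gamma=\sup_s\|D_{kk}\ell(s,g(s))\|$, where $g$ attains $TW$. This number is finite, because $\ell(s,g(s))\ge-(1+\beta)M$ keeps each $c_i(s,g(s))$ away from zero.

To see (2), use the envelope device of Benveniste and Scheinkman (1979). At an interior point $k_0$, the function $k\mapsto\ell(k,z,g(k_0,z))+\beta EW(g(k_0,z),z)$ touches $W$ from below. So for $\gamma'>\gamma$, the function $\psi=W+\frac{\gamma'}2|k|^2$ is touched from below at $k_0$ by a function with positive definite Hessian. On a segment in the interior of $K$, $\psi$ minus its chord therefore has no interior maximum. Hence $\psi$ is convex, and we may let $\gamma'\downarrow\gamma$.

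**Remark 2.** The parameter $\eta$ is sometimes taken to measure curvature in $y$ alone, with $u$ jointly concave. The proofs of Theorem 3.1(c) and of the first inequality in (a) are then unchanged. If also $h\le2\sqrt{\beta M/\eta}$, then $2\beta/(1-\beta)\le C\sqrt M$, which gives the second inequality in (a). So under this reading (P1) still holds for every $n$ on all sufficiently fine grids.

## 4. Conclusions

For the concave models considered here, the bound for policy iteration follows from a comparison lemma and two elementary inequalities. It requires neither a uniform grid nor a concave discretized value function. Concavity of $W^h$ only ensures that the superlinear estimates hold from the first step.

The printed statements fail for two identifiable reasons. Iterating $e_{n+1}\le Ce_n^{3/2}$ does not give $C^{n+1}e_0^{3/2}$ in general, and the constant in the spline error depends on curvature. Theorems 3.1(a) and 3.2(a) repair both points. Like the source's theorems, they measure distance to the barrier value function, which tends to the constrained one by Lemma 2.3. The constant $\gamma$ may depend on the barrier parameter.

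## References

Benveniste, L. M. and Scheinkman, J. A. "On the Differentiability of the Value Function in Dynamic Models of Economics", *Econometrica*, 1979, 47(3), 727–732.

Blackwell, D. "Discounted Dynamic Programming", *Annals of Mathematical Statistics*, 1965, 36(1), 226–235.

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*, Springer, 2000.

Fiacco, A. V. and McCormick, G. P. *Nonlinear Programming*, SIAM, 1990.

Gallego, A. M. "Differentiability of the Value Function in Stochastic Models", Manuscript, University of Alicante, 1993.

Howard, R. A. *Dynamic Programming and Markov Processes*, MIT Press, 1960.

Judd, K. L. and Solnick, A. "Numerical Dynamic Programming with Shape-Preserving Splines", Manuscript, Stanford University, 1994.

Lyche, T. and Mørken, K. *Spline Methods*, Manuscript, University of Oslo, 2008.

Marsden, M. J. "An Identity for Spline Functions with Applications to Variation-Diminishing Spline Approximation", *Journal of Approximation Theory*, 1970, 3, 7–49.

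Pierri, D. "Theoretical Error Bounds for the Value and Policy Function Iteration Algorithms: An Application for Recursive Dynamic Models with Inequality Constraints", Manuscript.

Puterman, M. L. and Brumelle, S. L. "On the Convergence of Policy Iteration in Stationary Dynamic Programming", *Mathematics of Operations Research*, 1979, 4(1), 60–69.

Santos, M. S. and Rust, J. "Convergence Properties of Policy Iteration", *SIAM Journal on Control and Optimization*, 2004, 42(6), 2094–2115.

Santos, M. S. and Vigo-Aguiar, J. "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models", *Econometrica*, 1998, 66(2), 409–426.

Stachurski, J. "Continuous State Dynamic Programming via Nonexpansive Approximation", KIER Discussion Paper 618, 2006.

Wang, S., Blanchet, J. and Glynn, P. "Fast Convergence of Policy Regret in Learning Stochastic Optimal Control", arXiv:2605.26361, 2026.

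## Appendix

### Proof of Theorem 3.1

Write

$$A=\frac{\gamma h^2}{4(1-\beta)},\qquad b=\frac\beta{1-\beta},\qquad R_n=2\beta^{n+1}bM.$$

**Part 1: Bound of the Maximization Error**

By (5), replacing $T^h_\varepsilon$ with $T^h$ costs at most $\varepsilon$. It remains to bound $\|W-T^hW_{n+1}\|$.

**Part 2: Bound of the Fixed Point and Approximation Errors**

Since $T^hW=IW$, Lemma 2.2 and (3) give

$$T^hW\le W\le T^hW+(1-\beta)A.\tag{A.1}$$

Hence $W^h\le W$ by Lemma 2.1. Also, for any function $V$ and constant $r$,

$$W\le V+A+r\quad\Longrightarrow\quad W\le T^hV+A+\beta r.\tag{A.2}$$

For $n\ge1$ we have $W_n=T^h_{g_{n-1}}W_n\le T^hW_n=T^h_{g_n}W_n$. Lemma 2.1, applied to $T^h$ and to $T^h_{g_n}$, gives $W_n\le W^h$ and $W_n\le W_{n+1}$. Applying $T^h_{g_n}$ to the last inequality yields

$$T^hW_n\le W_{n+1}\le W^h\le W\qquad(n\ge1).\tag{A.3}$$

The first policy $g_0$ maximizes $\ell$ at each node, and $\|W\|\le M$. So $T^hW\le T^h_{g_0}W+2\beta M$. With (A.1) and Lemma 2.1, this gives $W\le W_1+A+2bM$. Now apply (A.2) $n+1$ times, using (A.3) between applications:

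$$0\le W-T^hW_{n+1}\le A+R_n.$$

This is the first inequality in (a).

**Part 3: The Printed Constant**

Since $\gamma\ge\eta$, we have $AC^2=4b^3\gamma/\eta\ge4b^3$. By the arithmetic–geometric mean inequality,

$$A+\tfrac12CM^{3/2}+\tfrac12CM^{3/2}\ge3\big(AC^2M^3/4\big)^{1/3}\ge3bM.$$

Therefore $R_n\le\beta^{n+1}(A+CM^{3/2})\le A+\beta^{n+1}CM^{3/2}$, which completes (a).

Part (a) implies (P1) if $n=0$ or $C\ge\beta$. The condition $C\ge\beta$ is the same as $\eta h^2\le16\beta/(1-\beta)^2$. Part (a) also implies (P1) whenever $R_n\le A$, which holds for all large $n$. In the remaining case $n\ge1$, $C<\beta$ and $M\le32$. Then $\beta(1-\beta)\le1/4$ gives

$$R_n\le\frac{64\beta^3}{1-\beta}\le\frac{4\beta}{(1-\beta)^3}<\frac{4b^3}{C^2}\le A.$$

This proves (b).

**Part 4: The Order of Convergence**

By (A.3), $e_{n+1}\le\beta e_n$ for $n\ge1$, so $e_n\to0$. Fix a node $s$ and put

$$F=\ell(s,\cdot)+\beta EW^h(\cdot,z),\qquad\phi=\beta E(W^h-W_n)(\cdot,z).$$

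The point $y=g_n(s)$ maximizes $F-\phi$. Let $y^*$ maximize $F$, and let $\Delta=F(y^*)-F(y)$. Then

$$\Delta\le\phi(y^*)-\phi(y)\le2\beta e_n.\tag{A.4}$$

On each simplex $\phi$ is affine and varies by at most $2\beta e_n$. So $\phi$ is Lipschitz on $K$ with constant $L=2\beta e_n/w$.

Suppose that $F$ is $\eta$-concave on the segment $[y,y^*]$, as it is when $W^h$ is concave. Put $\rho=|y^*-y|$ and $y_t=y+t(y^*-y)$ for $0<t<1$. Then

$$t\Delta+\tfrac\eta2t(1-t)\rho^2\le F(y_t)-F(y)\le\phi(y_t)-\phi(y)\le tL\rho.$$

Divide by $t$ and let $t\to0$:

$$\Delta\le L\rho-\tfrac\eta2\rho^2\le\frac{L^2}{2\eta}=\frac{2\beta^2e_n^2}{\eta w^2}.\tag{A.5}$$

Taking the maximum over nodes, $W^h\le T^h_{g_n}W^h+\max\Delta$. Lemma 2.1 and $W_{n+1}\le W^h$ then give $e_{n+1}\le\max\Delta/(1-\beta)$. The first inequality in (6) follows from (A.5). The second follows from the geometric mean of (A.4) and (A.5).

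If $W^h$ is not concave, consider the finitely many numbers $\max_KF-\max_\sigma F$, one for each node and each simplex $\sigma$. Let $\delta$ be the least positive one, or $\infty$ if there is none. Once $2\beta e_n<\delta$, (A.4) forces a simplex containing $y$ to contain a global maximizer of $F$. Take that maximizer as $y^*$. On this simplex $W^h$ is affine, so $F$ is $\eta$-concave there and (A.5) holds again. ∎

### Proof of Theorem 3.2

**Part 1: Bound of the Error**

Lemma 2.2 and (4) give $\|W-T^hW\|\le\gamma h^2/6$. Hence

$$\|W-W_{j+1}\|\le\gamma h^2/6+\beta\|W-W_j\|.$$

Iterate from $\|W-W_0\|\le M$ up to $W_{n+2}=T^hW_{n+1}$, and add $\varepsilon$ by (5). This proves (a).

**Part 2: Convergence of the Multipliers**

Lemma 2.3 gives $V_\mu\to\bar V$ uniformly. For $W_n$ this follows by induction, and for $W^h$ by the contraction estimate at the end of that lemma's proof. These functions lie in a fixed finite dimensional space of $C^2$ splines, so their derivatives also converge uniformly.

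Both $I$ and $\bar T$ preserve concavity, so $\bar V$ is concave and $y^*$ is unique. Lemma 2.3 then gives $y_\mu\to y^*$.

With $\lambda_i^\mu=\mu(z)/c_i(s,y_\mu)$, the first order condition is

$$\partial_yu(s,y_\mu)+\beta\,\partial_yEV_\mu(y_\mu,z)+\sum_i\lambda_i^\mu\,\partial_yc_i(s,y_\mu)=0.$$

If constraint $i$ is slack at $y^*$, then $\lambda_i^\mu\to0$. Since $d=1$, linear independence means that at most one constraint binds and that its derivative is nonzero. Solving the equation for its multiplier shows that this multiplier converges too.

The limits satisfy the Kuhn–Tucker conditions at $y^*$, whose solution $\lambda^*$ is unique. Positivity for a binding constraint is the strict complementarity hypothesis. ∎

### Proof of Proposition 3.3

Take one exogenous state, $K=[-1,1]^d$, the constraints $1\pm y_i\ge0$, and

$$u(k,y)=-|k|^2+k\cdot y-|y|^2.$$

Then $\eta=1$. Also $W+|k|^2$ is a maximum of affine functions of $k$, so we may take $\gamma=2$. Take $T_\varepsilon^h=T^h$ and $M=\|W\|$. Any fixed multiple of $\|W\|$ works equally well.

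**Part 1: Failure of (P1)**

Let $\beta=1/2$, and use the standard triangulation of a cubic lattice. The operator $T^h$ preserves sums $\sum_if(k_i)$ with $f$ concave and piecewise linear on the one-dimensional grid. Hence $W^h$ is concave.

First consider the problem with no grid and no barrier. For $p\ge0$, the maximizer against $-p|k|^2$ is $y=k/(2+p)$, and

$$\bar T(-p|k|^2)=-\Big(1-\frac1{4+2p}\Big)|k|^2.$$

So $\bar W=-p^*|k|^2$ with $p^*=(\sqrt7-1)/2$, which is irrational. The policy iterates are $U_n=-p_n|k|^2$, where

$$p_0=0,\qquad\theta_n=\frac1{2+p_n},\qquad p_{n+1}=\frac{1-\theta_n+\theta_n^2}{1-\theta_n^2/2}.$$

All the $p_n$ are rational. Therefore $\bar TU_{n+1}\ne\bar W$ for every $n$.

Next, $W_n\to U_n$ uniformly as $(h,\mu)\to0$, by induction on $n$. Indeed, if $W_n\to U_n$, then Lemma 2.3 gives $g_n(k)-\theta_nk\to0$ uniformly over the nodes. Since $\theta_n\le1/2$, the barrier term along $g_n$ also tends to zero uniformly. Thus $\|T^h_{g_n}U_{n+1}-U_{n+1}\|\to0$, and Lemma 2.1 gives $W_{n+1}\to U_{n+1}$.

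By Lemma 2.3 again,

$$\|W-T^hW_{n+1}\|\to\|\bar W-\bar TU_{n+1}\|>0.$$

Fix $n\ge1$. We can therefore fix $h$ and $\delta>0$ so that, for all small $\mu$,

$$\|W-T^hW_{n+1}\|\ge\frac{\gamma h^2}{2(1-\beta)}+\delta.$$

Now multiply $u$ and $\mu$ by $\tau$. The policies do not change, while the value functions, $\gamma$, $\eta$ and $M$ are multiplied by $\tau$. The left side of (P1) then exceeds the first term on the right by at least $\tau\delta$. The term $C^{n+1}M^{3/2}$ is multiplied only by $\tau^{1-n/2}$. So (P1) fails for large $\tau$. Since $M$ stays bounded as $\mu\to0$ before rescaling, the failure persists for arbitrarily small barrier parameters.

**Part 2: Failure of (P2)**

Let $d=1$ and $\beta<1/2$. Use at least four knot intervals and the return $\tau u$ with $\tau>6/(1-\beta)$, so that $\eta=\tau$. The functions $\bar V$ are even and concave, so $|y^*|\le1/2$. No constraint binds, and the hypotheses of Theorem 3.2(b) hold.

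By Lemmas 2.2 and 2.1, $W^h\le W$, and hence $W^h\le T^hW=IW$. Lemma 2.2 and the equality case of (4) give

$$\|W-W^h\|\ge\frac{\tau h^2}{6}>\frac{h^2}{1-\beta}.$$

As $n\to\infty$, the left side of (P2) tends to $\|W-W^h\|$, while the right side tends to $h^2/(1-\beta)+\varepsilon$. So (P2) fails for large $n$ and small $\varepsilon$. ∎
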